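\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\done}{\hfill$\blacksquare$\par}

\begin{document}

\title{\Large\bf When Do More Predictions Improve Statistical Inference?\\
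Exact Efficiency Bounds for High-Dimensional Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Filtering the output of a black-box predictor can sharpen prediction-powered
inference, but the existing guarantees for finding a good filter require a
consistent estimate of the regression function. We determine what is possible
when the labels are too few for that. There are $n$ labels, $N$ unlabeled
points and $p$ covariates, with $n=o(p)$ and $n=o(N)$. The covariates are
Gaussian or, more generally, linear mixtures of independent variables with
bounded density and kurtosis. The label depends, approximately, on the
prediction and on a fixed number of unknown, nearly normal linear indices. The
predictor is arbitrary. We find the exact local minimax variance for the mean
on both sides of a threshold at $N\asymp p$. If $N/p\to0$, recalibrating the
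predictor is optimal. If $N/p\to\infty$, the only part of the indices that
stays hidden is a Gaussian component independent of the prediction and of the
rest of the indices. For a linear model, the additional predictions help unless
the calibrated prediction error is Gaussian and independent of the prediction.
A predictor that is exact on an unknown region of any fixed positive
probability then yields the full semiparametric bound. One unbiased estimator
attains both limits, by learning a subspace of filters from the unlabeled data
alone. Its subspace search is exhaustive. For standard Gaussian covariates, a
polynomial-time version comes within any fixed distance of the bound when $N$
exceeds a sufficiently high power of $p$.
\end{abstract}

\section{Introduction}

A pretrained model can score many more examples than anyone can afford to
label. Prediction-powered inference (PPI; \citealp{ppi}) uses such scores as a
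control variate, so that they reduce the variance of an estimate without
biasing it. PPI\texttt{++} \citep{ppipp} rescales the predictions, and
recalibration replaces them by a fitted conditional mean
\citep{ji,laan}. \citet{xusun} pointed out that the quality of a predictor
varies over the covariate space. Their filtered method, FPPI, keeps the
predictions on a suitable region only and improves on PPI\texttt{++}.

The region of FPPI is defined through the regression function
$m(\bm x)=\E(Y\mid\bm X=\bm x)$, and the guarantees for recovering it assume
that $m$ can be estimated consistently from the labels. An $L^2$-consistent
estimate of $m$, however, is already an optimal control variate. A black box is
most valuable when no such estimate exists, for instance when there are fewer
labels than covariates. In that case one can still recalibrate the predictions,
and the usual variance formulas suggest that nothing more is gained once the
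unlabeled sample is much larger than the labeled one. This leaves the following
question.
\begin{center}
\emph{With too few labels to learn the regression function, how much can be
gained from predictions of heterogeneous quality, and how many predictions does
it take?}
\end{center}
Two examples show the form of the answer.

\subsection{Motivation Example}

Let $\bm X\sim\N(\bm0,\bm I_p)$ and $Y=\theta^\star+W+\varepsilon$. Here
$W=\bm\beta^\top\bm X$ for an unknown unit vector $\bm\beta$, and
$\varepsilon\sim\N(0,\sigma^2)$ is independent of $\bm X$. We observe $n\ll p$
labels and $N\gg n$ unlabeled points with predictions $F=f(\bm X)$. All
variances below are limits of $n$ times the mean squared error for
$\theta^\star$, and ``best'' refers to the local minimax criterion of
Section~\ref{sec:mean}.

\begin{example}[Heterogeneous quality]\label{ex:het}
Let $F=W$ on a region $S$ of probability $\alpha\in(0,1)$, and let $F=\xi$
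elsewhere. Suppose that $\xi$ is standard normal and that $W,\xi,\one_S$ are
independent. Apart from this, $\xi$ and $S$ are arbitrary and unknown. Then the
variances are as follows.
\begin{center}\normalfont
\begin{tabular}{lll}
\toprule
Method & Variance minus $\sigma^2$ & $\alpha=0.2$\\
\midrule
Sample mean & $1$ & $1$\\
PPI\texttt{++} or recalibration & $1-\alpha^2$ & $0.96$\\
FPPI, given the region $S$ & $1-\alpha$ & $0.80$\\
FPPI, given the oracle region $\{WF>0\}$
 & $1-\frac{2\{\alpha+(1-\alpha)/\pi\}^2}{1+\alpha}$ & $0.66$\\
\midrule
Best estimator when $N\ll p$ & $1-\alpha^2$ & $0.96$\\
Best estimator when $N\gg p$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

\begin{example}[Homogeneous quality]\label{ex:hom}
Let $F=\alpha W+\sqrt{1-\alpha^2}\,\xi$, with $\xi$ standard normal and
independent of $W$. Then the best variance is $\sigma^2+1-\alpha^2$, both when
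$N\ll p$ and when $N\gg p$.
\end{example}

The two predictors have the same marginal law, the same correlation with $Y$
and the same calibration curve. They are equally useful while $N\ll p$. When
$N\gg p$, the second gains nothing, and the first becomes as good as the true
regression function. It then outperforms even the two oracle filters.

\subsection{Our Contributions and Related Work}

We work with covariates that are linear mixtures of independent variables
(Assumption~\ref{ass:design}), and with labels that depend approximately on $F$
and on a fixed number of nearly normal linear indices $W$
(Definition~\ref{def:model}). No structure is imposed on $f$. Our contributions
are the following.
\begin{itemize}
\item \textbf{Exact efficiency bounds.} For $n=o(p)$ and $n=o(N)$, the local
minimax variance for the mean is $\E\Var(Y\mid F)$ when $N/p\to0$. When
$N/p\to\infty$ it is $\sup\E\Var(Y\mid U,F)$, where the supremum is over
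decompositions $W=U+G$ with $G$ Gaussian and independent of $(U,F)$
(Theorems~\ref{thm:upper} and~\ref{thm:lower}).

\item \textbf{The role of heterogeneity.} In the linear model, the second bound
is strictly smaller than the first unless $W-\E(W\mid F)$ is Gaussian and
independent of $F$. A predictor whose Gaussian error has several unobserved
variance levels is as useful as one that always has the lowest level
(Corollary~\ref{cor:linear}).

\item \textbf{Filters without labels.} Every predictor has a subspace, of
dimension not depending on $p$, such that projections on a complementary
subspace are nearly independent of the predictor and of the projections on the
subspace. At any fixed accuracy it can be found from $O(p)$ unlabeled points
(Theorem~\ref{thm:subspace}). Filters built on it attain both bounds, and they
give confidence intervals that stay valid without the model
(Corollary~\ref{cor:clt}).

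\item \textbf{Coefficients and computation.} The same Gaussian component gives
the exact limiting error for the vector of least squares coefficients
(Theorem~\ref{thm:glm}). For standard Gaussian covariates, a spectral method
approaches the bound for the mean in polynomial time, using polynomially many
predictions (Theorem~\ref{thm:poly}).
\end{itemize}

\textbf{Related work.} The semiparametric bound $\E\Var(Y\mid\bm X)$ is attained
when the regression function can be learned; see \citet{zbc}, \citet{zb},
\citet{xws} and \citet{leekim}. \citet{rr} and \citet{mwb} showed that it can be
out of reach otherwise. Recalibration \citep{ji,laan} and the index method of
\citet{lhl} learn their adjustment from the labels. \citet{szh} study
nonparametric regression with pseudo-labels, and \citet{kania} study testing
with predictions in the Gaussian sequence model. To our knowledge, neither the
bound in terms of a Gaussian component nor the threshold at $N\asymp p$ has
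appeared before.

Two lines of work already learn directions from unreliable labels.
\citet{cncc} recover a sparse index from a surrogate that follows its own
single-index model and is known to be reliable in its tails. List-decodable
regression \citep{kkk,ry} recovers a short list of linear functions from data
of which an unknown fraction is correct, and a few trusted labels can select
from the list, as in the semi-verified model of \citet{csv}. This anticipates
the last row of the table in Example~\ref{ex:het}. Our results cover every
joint law of the indices and the prediction, allow an unknown link, and give
matching constants.

Our tools also have precedents. Slicing a response to find directions goes
back to \citet{li}. The greedy argument in Lemma~\ref{lem:reg} is of the weak
regularity type of \citet{fk}. Dimension-free reductions for functions on
Gaussian space appear in \citet{dmn} and \citet{dkktz21,dkktz23}, and we take
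the gradient matrix of Section~\ref{sec:poly} from the latter two papers.
Separating a few heavy coordinates from a flat remainder is standard in Boolean
analysis \citep{odonnell}. Gaussian components of probability laws are
classical \citep{lo}.

\textbf{Notations.} We write $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. The symbol
$\|\cdot\|$ is the Euclidean norm for vectors and the $L^2$ norm for random
variables, and $\|\bm b\|_{\bm\Sigma}^2=\bm b^\top\bm\Sigma\bm b$. Gaussian laws
may be degenerate. The letter $C$ denotes a universal constant that may change
from line to line. The sizes $N$ and $p$ may depend on $n$.

\section{Preliminaries}

We observe i.i.d.\ pairs $\{(\bm x_i,y_i)\}_{i=1}^n$ from a law $P$ on
$\R^p\times\R$, an independent unlabeled sample
$\{\widetilde{\bm x}_j\}_{j=1}^N$ with the same covariate law, and the values of
a fixed Borel function $f:\R^p\to\R$ at these $n+N$ points. An estimator is any
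function of these data, possibly randomized. The target is $\theta^\star=\E Y$.

For a fixed function $h$, the prediction-powered estimator
\[
\frac1n\sum_{i=1}^n\{y_i-h(\bm x_i)\}+\frac1N\sum_{j=1}^Nh(\widetilde{\bm x}_j)
\]
is unbiased. If $n/N\to0$, then $n$ times its variance tends to
$\Var\{Y-h(\bm X)\}$. PPI\texttt{++} takes $h=\lambda f$, FPPI takes
$h=\lambda f\one_S$, and recalibration takes $h=\E\{Y\mid f(\bm X)\}$.

\begin{assumption}\label{ass:design}
For a fixed constant $D\ge3$, we have $\bm X=\bm\mu+\bm\Lambda\bm Z$, where
$\bm\Lambda$ is invertible and the coordinates of $\bm Z$ are independent, each
with mean $0$, variance $1$, fourth moment at most $D$ and density at most $D$.
\end{assumption}

The vector $\bm\mu$, the matrix $\bm\Lambda$ and the laws of the coordinates are
unknown. Every nondegenerate Gaussian design is allowed. We describe the quality
of a predictor by its joint law with the indices and the label.

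\begin{definition}[Profile and splitting]\label{def:profile}
A \emph{profile} is the law $\Pi$ of a vector $(W,F,Y)\in\R^q\times\R\times\R$
with $W\sim\N(\bm0,\bm I_q)$ and $\E Y^4<\infty$. Let $K(\cdot\mid w,z)$ be a
fixed version of the law of $Y$ given $(W,F)=(w,z)$. A \emph{splitting} of $\Pi$
is a random vector $(U,G,F,Y)$ such that
\begin{enumerate}
\item[(i)] $(U+G,F,Y)\sim\Pi$, and $Y$ has law $K(\cdot\mid U+G,F)$ given
$(U,G,F)$;
\item[(ii)] $G$ is centered Gaussian and independent of $(U,F)$.
\end{enumerate}
Define
\[
v_0(\Pi)=\E\Var(Y\mid F),\qquad
v_\star(\Pi)=\sup_{\textnormal{splittings}}\E\Var(Y\mid U,F).
\]
\end{definition}

Since $G=0$ is allowed, $\E\Var(Y\mid W,F)\le v_\star\le v_0$. Thus $v_\star$
lies between the semiparametric bound and the variance of ideal recalibration.

\begin{definition}[Local model]\label{def:model}
For $\eta>0$, let $\mathcal M_p(\Pi,\eta)$ consist of the pairs $(P,f)$ that
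satisfy Assumption~\ref{ass:design} and $\E Y^4\le M:=1+\E_\Pi Y^4$, and for
which some affine map $w:\R^p\to\R^q$ has the following properties:
\begin{enumerate}
\item[(a)] the law of $(w(\bm X),f(\bm X))$ is within total variation distance
$\eta$ of the law of $(W,F)$;
\item[(b)] $\E\,\TV\{P(Y\in\cdot\mid\bm X),\,K(\cdot\mid w(\bm X),f(\bm X))\}\le\eta$.
\end{enumerate}
\end{definition}

A generalized linear or multi-index model with Gaussian covariates and
$\E Y^4<\infty$, paired with any predictor, belongs to the local model of its own
profile. For other designs, condition (a) asks the indices to be nearly normal,
as is typical when they have many small coefficients. Condition (b) treats the
index model as a working model. No sparsity is assumed.

\section{Subspace-Filtered Prediction-Powered Inference}

Our method, which we call SFPPI, addresses two questions.
\begin{itemize}
\item[\textbf{Q1}:] Can a small family of useful filters be found without
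labels?
\item[\textbf{Q2}:] What variance does this family give, and can any estimator
do better?
\end{itemize}

\subsection{Learning the Filters without Labels}

For a subspace $V\subset\R^p$, let $\mathcal S(V)$ be the family of
\emph{filters}
\[
\{\bm x:\bm c^\top\bm x\le s,\ f(\bm x)\le z\},\qquad
\bm c\in V,\quad s,z\in(-\infty,\infty].
\]
Let $\mathcal H(V)$ be the family of halfspaces $\{\bm x:\bm b^\top\bm x\le t\}$
with $\bm b\in V$ and $t\in\R$. For complementary subspaces $V\oplus V'=\R^p$
and a covariate law $Q$, put
\[
\Delta_Q(V,V')=\sup_{S\in\mathcal S(V),\ H\in\mathcal H(V')}
|Q(S\cap H)-Q(S)Q(H)|.
\]
When $\Delta_P$ is small, each projection of $\bm X$ on $V'$ is nearly
independent of the prediction together with any projection on $V$. Let
$\widehat P$ be the empirical law of the first $N_0=\lfloor N/2\rfloor$
unlabeled points, and choose
\begin{equation}\label{eq:V}
(\widehat V,\widehat V')\in
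\mathop{\rm argmin}_{V\oplus V'=\R^p,\ \dim V\le k}\Delta_{\widehat P}(V,V').
\end{equation}

\begin{theorem}\label{thm:subspace}
There is a sequence $\omega_D(k)\to0$, depending only on $D$, such that under
Assumption~\ref{ass:design}, for every $p$, every $f$, every $k\ge1$ and every
$N\ge2$,
\[
\E\,\Delta_P(\widehat V,\widehat V')\le\omega_D(k)+C\sqrt{p/N}.
\]
For Gaussian $\bm X$, the term $\omega_D(k)$ can be replaced by $2k^{-1/3}$.
\end{theorem}

The predictor may depend on all $p$ coordinates in any way, and
Theorem~\ref{thm:subspace} does not say that it is close to a low-dimensional
function. It says that few directions are individually related to it. This is
enough to locate part of the regression function. Split an index as $W=U+G$,
with $U$ along $\widehat V$ and $G$ along $\widehat V'$. Then $G$ is nearly
independent of $(U,F)$. By Cram\'er's theorem it is nearly Gaussian, so the
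decomposition is nearly a splitting. The labels only have to find $U$ inside a
space of dimension $k$.

\subsection{Mean Estimation}\label{sec:mean}

The control variates are sparse combinations of filters,
\[
\mathcal C_k(V)=\Big\{\sum_{l=1}^k\lambda_l\one_{S_l}:\
S_l\in\mathcal S(V),\ \sum_{l=1}^k|\lambda_l|\le k\Big\}.
\]
Algorithm~\ref{alg} defines the estimator. Its two criteria are semialgebraic
in the observed numbers, so the minimizers can be chosen measurably. We assume
that
\begin{equation}\label{eq:tuning}
k\to\infty,\qquad k^5/n_0\to0,\qquad n_0/n\to0.
\end{equation}
For example, $n_0=\lfloor n^{3/4}\rfloor$ and $k=\lfloor n^{1/8}\rfloor$ will do.

\begin{algorithm}[h]
\caption{SFPPI estimator of the mean}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $\widehat V$ from \eqref{eq:V}.
\STATE Let $\widehat h$ minimize $\sum_{i\le n_0}\{y_i-h(\bm x_i)\}^2$ over
$h\in\mathcal C_k(\widehat V)$.
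\STATE With $n_1=n-n_0$ and $N_1=N-N_0$, return
\[
\widehat\theta=\frac1{n_1}\sum_{i>n_0}\{y_i-\widehat h(\bm x_i)\}
+\frac1{N_1}\sum_{j>N_0}\widehat h(\widetilde{\bm x}_j).
\]
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bounds]\label{thm:upper}
The estimator $\widehat\theta$ is unbiased for every $(P,f)$ with
$\E Y^2<\infty$. Suppose that $n\to\infty$, $n/N\to0$ and \eqref{eq:tuning}
holds. Then, for every profile $\Pi$,
\[
\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\mathcal M_p(\Pi,\eta)}
n\,\E(\widehat\theta-\theta^\star)^2\le v_0(\Pi).
\]
If also $N/p\to\infty$, the same holds with $v_\star(\Pi)$ in place of
$v_0(\Pi)$.
\end{theorem}

The estimator uses no knowledge of $\Pi$, $q$ or the covariate law.
Theorem~\ref{thm:upper} needs no relation between $n$ and $p$, so the number of
labels may grow arbitrarily slowly with the dimension. To show that the bounds
are sharp, define
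\[
\mathcal R_n(\eta)=\inf_{\widetilde\theta}\ \sup_{\mathcal M_p(\Pi,\eta)}
n\,\E(\widetilde\theta-\theta^\star)^2,
\]
where the infimum is over all estimators.

\begin{theorem}[Exact efficiency bounds]\label{thm:lower}
Fix a profile $\Pi$ and $\eta>0$. Let $n\to\infty$ and $n/p\to0$.
\begin{enumerate}
\item[(i)] If $N/p\to0$, then $\liminf_n\mathcal R_n(\eta)\ge v_0(\Pi)$.
\item[(ii)] For any $N$, $\liminf_n\mathcal R_n(\eta)\ge v_\star(\Pi)$. This
remains true if the estimator is given the whole function $f$ and the law of
$\bm X$.
\end{enumerate}
Both bounds hold already for $\bm X\sim\N(\bm0,\bm I_p)$. Consequently, if also
$n/N\to0$, then
\[
\lim_{\eta\downarrow0}\liminf_{n\to\infty}\mathcal R_n(\eta)
=\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathcal R_n(\eta)
=\begin{cases}
v_0(\Pi)&\text{if }N/p\to0,\\
v_\star(\Pi)&\text{if }N/p\to\infty.
\end{cases}
\]
\end{theorem}

Unlabeled predictions therefore serve two purposes. Taking $N\gg n$ makes the
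mean of the control variate effectively known. Taking $N\gg p$ makes a better
control variate learnable. By part (ii), even complete knowledge of the
predictor adds nothing further in the local minimax sense.

For one index, the bound is governed by a single number. If $W\sim\N(0,1)$,
define the \emph{Gaussian share} of $W$ given $F$ by
\[
\rho=\max\big\{\Var(G):(U+G,F)\overset{d}{=}(W,F),\
G\text{ centered Gaussian, independent of }(U,F)\big\}.
\]
The maximum is attained, because these decompositions form a tight family that
is closed under weak limits.

\begin{corollary}\label{cor:linear}
Let $q=1$ and $Y=\theta^\star+W+\varepsilon$, where $\varepsilon$ is centered,
independent of $(W,F)$, and has variance $\sigma^2$ and a finite fourth moment.
Then
\[
v_0=\sigma^2+\E\Var(W\mid F),\qquad v_\star=\sigma^2+\rho,
\]
and the following statements hold.
\begin{enumerate}
\item[(a)] We have $\rho\le\Var(W\mid F)$ almost surely. Moreover, $v_\star=v_0$
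if and only if $W-\E(W\mid F)$ is Gaussian and independent of $F$.
\item[(b)] If $\Pp\{|W-\psi(F)|\le\delta\}\ge\alpha>0$ for some measurable
$\psi$ and some $\delta\ge0$, then $\rho\le2\delta^2/(\pi\alpha^2)$. In
particular, $v_\star=\sigma^2$ if $\Pp(F=W)>0$.
\item[(c)] Let $F=W+T\xi$, where $W,T,\xi$ are independent, $\xi\sim\N(0,1)$,
and $T\ge0$ has finite support with smallest element $\tau$. Then
$\rho=\tau^2/(1+\tau^2)$.
\end{enumerate}
\end{corollary}

Recalibration pays the \emph{average} of $\Var(W\mid F)$. By part (a), SFPPI
pays at most its \emph{essential infimum}. In parts (b) and (c), the region
where the predictor is accurate is not observed, need not have a simple shape,
and is never estimated.

\subsection{Asymptotic Normality}

The model matters for the length of the confidence interval but not for its
coverage. Let $\widehat\sigma^2$ be the sample variance of
$\{y_i-\widehat h(\bm x_i)\}_{i>n_0}$.

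\begin{corollary}\label{cor:clt}
Suppose that $n\to\infty$, $n/N\to0$ and \eqref{eq:tuning} holds. Consider any
sequence of pairs $(P,f)$, with arbitrary covariate laws, along which $\E Y^4$
is bounded and $\E\Var(Y\mid\bm X)$ is bounded away from zero. Then
\[
\sqrt{n_1}\,(\widehat\theta-\theta^\star)/\widehat\sigma\xrightarrow{d}\N(0,1).
\]
If in addition $(P,f)\in\mathcal M_p(\Pi,\eta_n)$ with $\eta_n\to0$, and
$N/p\to\infty$, then $\widehat\sigma^2\le v_\star(\Pi)+o_p(1)$.
\end{corollary}

\subsection{Generalized Linear Models}

Let $\bm\Sigma=\Cov(\bm X)$ and $\bm\beta=\bm\Sigma^{-1}\Cov(\bm X,Y)$, the slope
of the linear working model. For Gaussian $\bm X$, the pseudo-true slope of a
logistic or Poisson working model with an intercept is a positive multiple of
$\bm\beta$ whenever it exists. This follows from Stein's identity; see
\citet{liduan}. Estimating $\bm\beta$ thus gives the direction of all these
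slopes. Let $\widehat{\bm\beta}$ be the least squares slope on the $n$ labeled
points, fitted with an intercept and constrained to lie in $\widehat V$.

\begin{theorem}\label{thm:glm}
Fix a law of $(W,F)$ with $W\sim\N(0,1)$ and Gaussian share $\rho$, and let
$n\to\infty$.
\begin{enumerate}
\item[(i)] Let $N/p\to\infty$, $k\to\infty$ and $k^2/n\to0$. Consider pairs
$(P,f)$ that satisfy Assumption~\ref{ass:design}, with $\E Y^4$ bounded,
$\bm\beta\ne\bm0$ and
\[
\big(\bm\beta^\top(\bm X-\E\bm X)/\|\bm\beta\|_{\bm\Sigma},\ f(\bm X)\big)
\xrightarrow{d}(W,F).
\]
Then $\|\widehat{\bm\beta}-\bm\beta\|_{\bm\Sigma}^2\le
\rho\|\bm\beta\|_{\bm\Sigma}^2+o_p(1)$.
\item[(ii)] Let $n/p\to0$. For any $N$ and any estimators
$\widetilde{\bm\beta}$, there are linear models with
$\bm X\sim\N(\bm0,\bm I_p)$, standard normal noise, $\|\bm\beta\|=1$ and
$(\bm\beta^\top\bm X,f(\bm X))\overset{d}{=}(W,F)$, along which
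$\|\widetilde{\bm\beta}-\bm\beta\|^2\ge\rho-o_p(1)$.
\end{enumerate}
\end{theorem}

Part (i) assumes no model for $Y$ given $\bm X$. When $\rho=0$, it gives
consistent estimation of a dense $p$-vector from $n\ll p$ labels.

\subsection{A Polynomial-Time Version}\label{sec:poly}

The search in \eqref{eq:V} is exhaustive. When $\bm X\sim\N(\bm0,\bm I_p)$, it
can be replaced by an eigendecomposition at the price of more predictions. Fix
an integer $L\ge1$, and let $\psi_{\bm\nu}$, $\bm\nu\in\{0,1,\dots\}^p$, be the
orthonormal Hermite polynomials. Put $z_l=f(\widetilde{\bm x}_l)$ for $l\le L$,
and define
\[
\widehat q_l=\sum_{|\bm\nu|\le L}\Big[\frac1{N_0-L}\sum_{j=L+1}^{N_0}
\one\{f(\widetilde{\bm x}_j)\le z_l\}\psi_{\bm\nu}(\widetilde{\bm x}_j)\Big]
\psi_{\bm\nu},\qquad
\widehat{\bm\Omega}=\sum_{l=1}^L\E_{\bm X}
\big[\nabla\widehat q_l(\bm X)\nabla\widehat q_l(\bm X)^\top\big].
\]
Let $\widehat V_L$ be the span of the top $\min(L^3,p)$ eigenvectors of
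$\widehat{\bm\Omega}$. Let $\widehat\theta_L$ be the output of
Algorithm~\ref{alg} with $\widehat V=\widehat V_L$, $k=L^3$ and
$n_0=\lceil\sqrt n\rceil$.

\begin{theorem}\label{thm:poly}
Let $\bm X\sim\N(\bm0,\bm I_p)$ and $N\ge6L^2(p+1)^L$. For every $f$,
\[
\E\,\Delta_P(\widehat V_L,\widehat V_L^\perp)\le CL^{-1/4}.
\]
For every profile $\Pi$ and every $\epsilon>0$, there are $L$ and $\eta>0$ with
the following property. If $n\to\infty$, $n/N\to0$ and $N\ge6L^2(p+1)^L$, then
\[
\limsup_{n\to\infty}\ \sup n\,\E(\widehat\theta_L-\theta^\star)^2
\le v_\star(\Pi)+\epsilon,
\]
where the supremum is over the members of $\mathcal M_p(\Pi,\eta)$ with
$\bm X\sim\N(\bm0,\bm I_p)$. For fixed $L$, computing $\widehat\theta_L$ takes
one $p\times p$ eigendecomposition and a number of arithmetic operations that is
polynomial in $(n,N,p)$.
\end{theorem}

\section{An Application to LLM Evaluation}

\citet{xusun} estimate a win rate with an LLM judge whose correlation with the
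human verdict is $0.1822$. Our bound shows that this correlation says little
about the value of the judge. What follows is a calculation in a balanced
probit model and is not an analysis of their data.

\begin{example}\label{ex:llm}
Let the human verdict be $Y=\one\{W+\sigma\varepsilon>0\}$, where $W$ and
$\varepsilon$ are standard normal and $\varepsilon$ is independent of $(W,F)$.
Then
\[
v_\star=\frac14-\frac1{2\pi}\arcsin\Big(\frac{1-\rho}{1+\sigma^2}\Big).
\]
A \emph{uniformly noisy} judge reports $F=\one\{W+\tau\xi>0\}$, with $\xi$
standard normal and independent of $W$. It has $\rho=\tau^2/(1+\tau^2)$. An
\emph{occasionally expert} judge reports $\one\{W>0\}$ on an unobserved fraction
$\alpha>0$ of the comparisons, chosen independently of $W$, and reports an
independent fair coin otherwise. It has $\rho=0$.
\end{example}

Take $\sigma=1/2$, and choose $\tau$ and $\alpha$ so that both judges have
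correlation $0.1822$ with $Y$. This gives $\alpha\approx0.26$. Under the
conditions of Theorem~\ref{thm:lower}, the optimal variance reductions relative
to the sample mean are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Judge & $n\ll N\ll p$ & $n\ll p\ll N$\\
\midrule
Uniformly noisy & $3.3\%$ & $5.1\%$\\
Occasionally expert & $3.3\%$ & $59.0\%$\\
\bottomrule
\end{tabular}
\end{center}
The two judges agree with the human raters equally often. Running the second
one on many more unlabeled comparisons more than doubles the effective number of
human labels.

\clearpage
\appendix
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

The proofs use the following known results.
\begin{itemize}
\item[(F1)] \textbf{Maximal inequality.} If a suitably measurable class of sets
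has VC dimension at most $d$, and $P_m$ is the empirical law of $m$ i.i.d.\
points, then $\E\sup_S|(P_m-P)(\phi\one_S)|\le C\|\phi\|\sqrt{d/m}$ for every
$\phi\in L^2(P)$ \citep[Theorems 2.6.4 and 2.14.1]{vw}. Intersections of a
bounded number of sets $\{f\le z\}$ and halfspaces with normals in a space of
dimension $d\ge1$ form a class of VC dimension $O(d)$.

\item[(F2)] \textbf{Projections.} Under Assumption~\ref{ass:design}, for each
unit vector $\bm u$, the variable $\bm u^\top\bm Z$ has density at most
$\sqrt2D$ \citep[Theorem 1.2]{rv}. Expanding the fourth power shows that its
fourth moment is at most $D$.

\item[(F3)] \textbf{Cram\'er's theorem.} If a sum of two independent variables
is Gaussian, then both are Gaussian \citep{lo}.

\item[(F4)] \textbf{Wishart matrices.} If $\mathbf X$ is an $m\times d$ matrix
of independent standard normals and $m/d\to0$ with $d\to\infty$, then the
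smallest eigenvalue of $\mathbf X\mathbf X^\top/d$ tends to $1$ in probability
\citep[Theorem II.13]{ds}.

\item[(F5)] \textbf{Van Trees inequality.} Let a model have a positive
likelihood that is smooth in $t$, with Fisher information $I(t)$. Let $t$ have
a smooth prior density that vanishes at the endpoints of its interval and has
Fisher information $I_0$. Then every estimator $\widetilde\theta$ satisfies
$\E(\widetilde\theta-a-bt)^2\ge b^2/\{\E I(t)+I_0\}$ \citep{gl}.
\end{itemize}

\section{Additional Discussions}

Our results have several limits. We do not determine the minimax variance when
$N/p$ has a positive finite limit, or when $n$ is of order $p$. The bounds are
asymptotic for a fixed profile, and we give no rate at which they are
approached. In particular, a very small accurate region may call for large $n$
and $N/p$. We have not run simulations. The lower bounds for the mean use the
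slack $\eta$ in Definition~\ref{def:model}, so they do not exclude further gains
in an exactly specified parametric model. The exponent $L$ in
Theorem~\ref{thm:poly} depends on the profile and the accuracy. The statistical
query lower bounds of \citet{dkpps} for list-decodable regression suggest that
some such dependence is unavoidable, but we do not prove this.

\section{Proof of Examples}

\pf{Example~\ref{ex:het}}
The prediction $F$ is standard normal and independent of $\one_S$. Hence
$\E(W\mid F)=\alpha F$ and $v_0=\sigma^2+1-\alpha^2$, which PPI\texttt{++}
attains. With a region $S'$ and the best $\lambda$, FPPI subtracts
$\Cov^2(W,F\one_{S'})/\Var(F\one_{S'})$ from $\sigma^2+1$. For $S'=S$, the
covariance and the variance both equal $\alpha$. For $S'=\{WF>0\}$, the
covariance is $\alpha+(1-\alpha)\E|W\xi|/2=\alpha+(1-\alpha)/\pi$ and the
variance is $\alpha+(1-\alpha)/2$. The last two rows follow from
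Theorem~\ref{thm:lower} and Corollary~\ref{cor:linear}(b).
\done

\pf{Example~\ref{ex:hom}}
The variable $W-\alpha F$ is $\N(0,1-\alpha^2)$ and independent of $F$. Apply
Corollary~\ref{cor:linear}(a) and Theorem~\ref{thm:lower}.
\done

\pf{Example~\ref{ex:llm}}
We use Sheppard's formula: the positivity indicators of two centered, jointly
normal variables with correlation $r$ have covariance $\arcsin(r)/(2\pi)$. In a
splitting, $U\sim\N(0,1-\Var G)$ and
$\E(Y\mid U,F)=\Pp(U+G+\sigma\varepsilon>0\mid U)$. The variance of this
conditional mean is the covariance of two copies of $Y$ that share $U$ and are
otherwise independent. It therefore equals
$\arcsin\{(1-\Var G)/(1+\sigma^2)\}/(2\pi)$, which is smallest at
$\Var G=\rho$.

If $\rho>0$, the law of $W$ on the event $\{F=1\}$ is a convolution with a
nondegenerate normal law, so it has a continuous density. For the expert judge,
this density is the standard normal density times
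$(1-\alpha)/2+\alpha\one\{w>0\}$, which has a jump. Hence $\rho=0$.

For the noisy judge, write $W=U_0+G_0$ with $U_0=(W+\tau\xi)/(1+\tau^2)$. Then
$G_0$ is independent of $U_0$, has variance $\rho_0=\tau^2/(1+\tau^2)$, and
$F=\one\{U_0>0\}$. Thus $\rho\ge\rho_0$. Suppose that $\rho>\rho_0$. Dividing
Fourier transforms by that of $G_0$ shows that the law of $U_0$ on $\{U_0>0\}$
is a convolution with $\N(0,\rho-\rho_0)$. This is impossible, since its density
jumps at $0$.

For the table, let $\kappa$ be the correlation of $Y$ and $F$. Both variables
are balanced and binary, so $v_0=(1-\kappa^2)/4$. For the noisy judge,
$(1-\rho)/(1+\sigma^2)=\sin^2(\pi\kappa/2)$. For the expert judge,
$\kappa=(2\alpha/\pi)\arcsin\{(1+\sigma^2)^{-1/2}\}$.
\done

\section{Proof of Theorems}

\pf{Theorem~\ref{thm:subspace}}
Let $\zeta$ be the supremum of $|\widehat P-P|$ over all sets $S\cap H$ with
$S\in\mathcal S(\R^p)$ and $H\in\mathcal H(\R^p)$. This class contains each $S$
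and each $H$. Hence $|\Delta_{\widehat P}-\Delta_P|\le3\zeta$ for all pairs of
subspaces, and
\[
\Delta_P(\widehat V,\widehat V')\le\inf_{\dim V\le k}\Delta_P(V,V')+6\zeta.
\]
By (F1), $\E\zeta\le C\sqrt{p/N}$. Lemma~\ref{lem:reg} bounds the infimum.
\done

\pf{Theorem~\ref{thm:upper}}
Condition on the data used in Steps 1 and 2 of Algorithm~\ref{alg}. The two
averages in $\widehat\theta$ are then independent, and their means add up to
$\theta^\star$. This proves unbiasedness. With norms taken over a fresh
observation, it also gives
\begin{equation}\label{eq:mse}
\E(\widehat\theta-\theta^\star)^2\le\frac{\E\|Y-\widehat h\|^2}{n_1}
+\frac{2\|Y\|^2+2\E\|Y-\widehat h\|^2}{N_1}.
\end{equation}
For $h=\sum_l\lambda_l\one_{S_l}\in\mathcal C_k(\widehat V)$ we have
\[
(Y-h)^2-Y^2=\sum_{l,l'}\lambda_l\lambda_{l'}\one_{S_l\cap S_{l'}}
-2\sum_l\lambda_lY\one_{S_l}.
\]
The subspace $\widehat V$ is independent of the labeled sample. Applying (F1)
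conditionally on it, with $\phi=1$ and with $\phi=Y$, bounds the expected
uniform deviation of the empirical mean of this expression by
$C(k^2+k\|Y\|)\sqrt{k/n_0}$. Therefore
\begin{equation}\label{eq:erm}
\E\|Y-\widehat h\|^2\le\E\inf_{h\in\mathcal C_k(\widehat V)}\|Y-h\|^2
+C(1+\|Y\|)\,k^{5/2}n_0^{-1/2}.
\end{equation}
On the local model, the infimum is at most $\|Y\|^2\le\sqrt M$, and the last
term vanishes uniformly by \eqref{eq:tuning}. Since $n/n_1\to1$ and
$n/N_1\to0$, it remains to bound the expected infimum. Fix $\epsilon>0$.

\textbf{The bound $v_0$.} Choose a step function
$h_0(z)=\sum_l\lambda_l\one\{z\le z_l\}$ with
$\E_\Pi\{Y-h_0(F)\}^2\le v_0+\epsilon$. For large $k$, the function $h_0(f)$
belongs to $\mathcal C_k(V)$ for every $V$. On the local model, the law of
$(f(\bm X),Y)$ is within $2\eta$ of its law under $\Pi$, and fourth moments are
bounded. By the Cauchy--Schwarz inequality,
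$\|Y-h_0(f)\|^2\le v_0+\epsilon+O(\sqrt\eta)$, with a constant that depends only
on $h_0$ and $M$.

\textbf{The bound $v_\star$.} Take $\eta,\delta,J$ from Lemma~\ref{lem:approx}.
For $k\ge J$, Markov's inequality gives
\begin{equation}\label{eq:inf}
\E\inf_{h\in\mathcal C_k(\widehat V)}\|Y-h\|^2\le v_\star+\epsilon
+\sqrt M\,\delta^{-1}\,\E\,\Delta_P(\widehat V,\widehat V').
\end{equation}
If $N/p\to\infty$, the last term vanishes uniformly by
Theorem~\ref{thm:subspace}. Since $\epsilon$ is arbitrary, both bounds follow.
\done

\pf{Theorem~\ref{thm:lower}}
We may assume $\eta<1$. In case (i), put $A=F$. In case (ii), fix a splitting
and put $A=(U,F)$. It suffices to show that
$\liminf_n\mathcal R_n(\eta)\ge v:=\E\Var(Y\mid A)$. The final display of the
theorem then follows from Theorem~\ref{thm:upper}.

\textbf{Step 1: An ideal model.} We realize $(W,A)$ as a function of two
independent standard Gaussian vectors, a visible one $R\in\R^e$ and a hidden one
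$\Xi\in\R^{q'}$. Below, $\kappa$ is a Borel function that uses its last argument
to generate the correct conditional law of $F$.
\begin{itemize}
\item In case (i), let $e=0$, $q'=q+1$, $W=\Xi_{1:q}$ and
$F=\kappa(W,\Xi_{q+1})$.
\item In case (ii), let $\bm\Psi=\Cov(G)$. Characteristic functions show that
$U\sim\N(\bm0,\bm I-\bm\Psi)$. Let $e=q+1$, $q'=q$,
$U=(\bm I-\bm\Psi)^{1/2}R_{1:q}$, $F=\kappa(U,R_{q+1})$ and
$W=U+\bm\Psi^{1/2}\Xi$.
\end{itemize}
Draw $Y$ from $K(\cdot\mid W,F)$. In both cases, $Y$ is independent of $R$ given
$A$.

Take $B\ge1$ with $\Pp(|Y|>B)\le\eta/3$, and let $Y_B$ be $Y$ clipped to
$[-B,B]$. Let $K_B$ and $\bar K$ be the laws of $Y_B$ given $(W,F)$ and given
$A$, respectively. Put
\[
g(A,y)=y-\E(Y_B\mid A),\qquad \theta_B=\E Y_B,\qquad v_B=\E\Var(Y_B\mid A).
\]
Then $|g|\le2B$ on the relevant range, and $v_B\to v$ as $B\to\infty$.

\textbf{Step 2: A family in the local model.} Let $\bm X\sim\N(\bm0,\bm I_p)$,
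and write $\bm x=(\bm r,\bm x')$ with $\bm r\in\R^e$ and $\bm x'\in\R^d$,
$d=p-e$. For a $q'\times d$ matrix $\bm\Gamma$, substitute
$(R,\Xi)=(\bm r,\bm\Gamma\bm x')$. This makes $W$ a linear function of $\bm x$
and defines $A$ and $f=F$ as functions of $\bm x$. With $\epsilon=\eta/3$ and
$|t|\le\epsilon/(4B^5)$, draw the label from the probability law
\[
Q_t(dy\mid\bm x)=(1-\epsilon)K_B(dy\mid W,F)
+\{\epsilon+tg(A,y)\}\bar K(dy\mid A).
\]
Note that $|tg|\le\epsilon/2$. Let
$\tau=\TV\{\N(\bm0,\bm\Gamma\bm\Gamma^\top),\N(\bm0,\bm I)\}$. The law of
$(R,\Xi)$ is within $\tau$ of the ideal one. At $t=0$ and under the ideal law,
the label is distributed as $Y_B$. Consequently:
\begin{itemize}
\item the distance in Definition~\ref{def:model}(a) is at most $\tau$;
\item the distance in Definition~\ref{def:model}(b) is at most
$\epsilon+\eta/3+\tau$;
\item the fourth moment of the label is at most
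$\E_\Pi Y^4+B^4\tau+2B^5|t|$;
\item the target satisfies
$|\theta^\star-\theta_B-tv_B|\le2B\tau+B^2|t|\tau\le3B\tau$.
\end{itemize}
So the pair lies in $\mathcal M_p(\Pi,\eta)$ whenever
$\tau\le\tau_0:=\min\{\eta/3,1/(2B^4)\}$.

Give $\bm\Gamma$ independent $\N(0,1/d)$ entries. By Pinsker's inequality,
$\tau\le C\|\bm\Gamma\bm\Gamma^\top-\bm I\|_F$, so $\E\tau^2=O(1/d)$.
Independently, give $t$ the density proportional to
$\cos^2\{\pi\sqrt n\,t/(2T)\}$ on $|t|\le T/\sqrt n$, for a fixed $T$ and large
$n$. Its Fisher information is $\pi^2n/T^2$.

Clipping an estimator $\widetilde\theta$ to $[-B,B]$ does not increase its risk
on this family. The event $\tau>\tau_0$ then contributes at most
$4B^2n\,\Pp(\tau>\tau_0)=O(n/d)=o(1)$ to $n$ times the Bayes risk. Also
$n\,\E(\theta^\star-\theta_B-tv_B)^2=O(n/d)=o(1)$. By Minkowski's inequality, it
suffices to bound $n\,\E(\widetilde\theta-\theta_B-tv_B)^2$ from below. This
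quantity depends only on the joint law of $t$ and the data.

\textbf{Step 3: Decoupling the observations.} In case (ii), neither $f$ nor the
law of $\bm X$ depends on $(t,\bm\Gamma)$. Revealing them changes nothing, and
the unlabeled sample acts only as a source of randomization. Put $m=n$ in this
case and $m=n+N$ in case (i). In both cases $m/d\to0$.

Let $\mathbf X$ be the $m\times d$ matrix whose rows are the blocks $\bm x'$ of
these $m$ observations. Put $\bm S=\mathbf X\mathbf X^\top/d$ and
$\lambda=\min\{1,\lambda_{\min}(\bm S)\}$. By (F4), $\lambda\to1$ in
probability. Given the covariates, the $q'$ columns of
$\mathbf X\bm\Gamma^\top$ are independent $\N(\bm0,\bm S)$ vectors. We may
therefore generate the hidden vectors as
\[
\Xi_i=\zeta_i+\sqrt\lambda\,\chi_i,\qquad i\le m.
\]
Here the matrix with rows $\zeta_i$ has conditionally independent
$\N(\bm0,\bm S-\lambda\bm I)$ columns, and the $\chi_i$ are independent standard
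Gaussian vectors, independent of everything else. This does not change the joint
law of $t$ and the data. We have $\E\|\zeta_i\|^2=q'(1-\E\lambda)\to0$. Hence the
identically distributed variables
\[
\tau_i=\TV\{\N(\zeta_i,\lambda\bm I),\N(\bm0,\bm I)\}
\]
satisfy $\E\tau_i\to0$.

Let $\mathcal G$ be generated by the covariates and all the $\zeta_i$. Give the
statistician $\mathcal G$ and all the $A_i$, which include the predictions.
Their joint law does not involve $t$. Given $\mathcal G$ and $t$, the
observations are independent. Given also the $A_i$, the label $y_i$ has law
\[
Q_{i,t}=(1-\epsilon)K_i+(\epsilon+tg)\bar K_i,
\]
where $K_i=\E\{K_B(\cdot\mid W_i,F_i)\mid\mathcal G,A_i\}$ and
$\bar K_i=\bar K(\cdot\mid A_i)$.

Given $\mathcal G$, consider $A_i$ together with a draw from
$K_B(\cdot\mid W_i,F_i)$. The law of this pair is within $\tau_i$ of the ideal
law of $(A,Y_B)$ given $R=\bm r_i$. Under the ideal law, the second coordinate
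has conditional law $\bar K$, by Step 1. The triangle inequality gives
\[
\E\{\TV(K_i,\bar K_i)\mid\mathcal G\}\le2\tau_i,\qquad
\E\int g^2\,d\bar K_i\le v_B+B^2\,\E\tau_i.
\]

\textbf{Step 4: Fisher information.} Let $\ell=d\bar K_i/dQ_{i,t}$, so that
$\ell\le2/\epsilon$. The score of $y_i$ is $g\ell$, and its conditional Fisher
information is
\begin{align*}
\int g^2\ell\,d\bar K_i
&=\int g^2\,d\bar K_i+\int g^2\ell\,d(\bar K_i-Q_{i,t})\\
&\le\int g^2\,d\bar K_i+\frac{8B^2}{\epsilon}\{\TV(K_i,\bar K_i)+B|t|\}.
\end{align*}
The total information is thus at most $n\{v_B+o(1)\}$, uniformly in
$|t|\le T/\sqrt n$. The likelihood ratio to $t=0$ is a product of affine
functions of $t$ with values in $[1/2,3/2]$, so (F5) applies. We obtain
\[
\liminf_n\mathcal R_n(\eta)\ge\frac{v_B^2}{v_B+\pi^2/T^2}.
\]
Let $T\to\infty$ and then $B\to\infty$.
\done

\pf{Theorem~\ref{thm:glm}}
(i) Write $\bm\beta=\bm c+\bm b$ with $\bm c\in\widehat V$ and
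$\bm b\in\widehat V'$. Along any deterministic sequence of pairs with
$\Delta_P\to0$, Lemma~\ref{lem:limit} gives
$\limsup\|\bm b\|_{\bm\Sigma}^2/\|\bm\beta\|_{\bm\Sigma}^2\le\rho$. By
Theorem~\ref{thm:subspace}, $\Delta_P(\widehat V,\widehat V')\to0$ in
probability. Since $\|\bm\beta\|_{\bm\Sigma}\le\|Y\|$ is bounded, the
$\bm\Sigma$-orthogonal projection $\bm\beta_0$ of $\bm\beta$ on $\widehat V$
satisfies
\[
\|\bm\beta-\bm\beta_0\|_{\bm\Sigma}^2\le\|\bm b\|_{\bm\Sigma}^2
\le\rho\|\bm\beta\|_{\bm\Sigma}^2+o_p(1).
\]
Now condition on $\widehat V$ and use a $\bm\Sigma$-orthonormal basis of it. The
corresponding regressors, at most $k$ in number, have identity covariance and
fourth moments at most $D$. Their covariances with $Y$ are the coordinates of
$\bm\beta_0$. By Chebyshev's inequality, their sample covariance matrix has
Frobenius error $O_p(k/\sqrt n)$, and their sample covariances with $Y$ have
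Euclidean error $O_p(\sqrt{k/n})$. Hence
$\|\widehat{\bm\beta}-\bm\beta_0\|_{\bm\Sigma}=o_p(1)$.

(ii) Take a decomposition with $\Var G=\rho$, and let $\bm e_i$ be the
coordinate vectors. Choose $f(\bm x)=\kappa(\sqrt{1-\rho}\,x_1,x_2)$ so that
$(\sqrt{1-\rho}\,X_1,f(\bm X))$ has the law of $(U,F)$. Let
$\bm\beta=\sqrt{1-\rho}\,\bm e_1+\sqrt\rho\,\bm u$, with $\bm u$ uniform on the
unit sphere of $\operatorname{span}(\bm e_3,\dots,\bm e_p)$. Every such
$\bm\beta$ gives the required law.

Let $\bm u_\perp$ be the projection of $\bm u$ on the orthogonal complement of
$\bm e_1,\bm e_2,\bm x_1,\dots,\bm x_n$. Then
$\E\|\bm u_\perp\|^2=1-n/(p-2)\to1$. Given the data and $\bm u-\bm u_\perp$, the
vector $\bm u_\perp$ is uniform on a sphere in that complement, whose dimension
is $p-2-n$. We may project $\widetilde{\bm\beta}$ on the unit ball, and then
$\E(\widetilde{\bm\beta}^\top\bm u_\perp)^2\le1/(p-2-n)$. Thus
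\[
\|\widetilde{\bm\beta}-\bm\beta\|^2\ge\rho\|\bm u_\perp\|^2
-2\sqrt\rho\,\widetilde{\bm\beta}^\top\bm u_\perp=\rho-o_p(1).
\]
This holds when $\bm u$ is drawn from the prior, so it holds along some
deterministic sequence of vectors $\bm u$.
\done

\pf{Theorem~\ref{thm:poly}}
Let $E_l=\{f\le z_l\}$, let $E_0$ be empty, and let $q_l$ be the projection of
$\one_{E_l}$ on polynomials of degree at most $L$. For any $z$, take the largest
$z_l\le z$, or take $l=0$ if there is none. The set $\{f\le z\}\setminus E_l$
contains none of the first $L$ unlabeled points. By (F1), the supremum over $z$
of its probability has expectation at most $CL^{-1/2}$. It therefore suffices to
bound $|\E_{\bm X}\one_{E_l}g|$ uniformly over $l$ and over the functions
\[
g=\one\{\bm c^\top\bm X\le s\}
\big[\one\{\bm b^\top\bm X\le t\}-\Pp(\bm b^\top\bm X\le t)\big],
\quad\bm c\in\widehat V_L,\ \bm b\perp\widehat V_L,\ \|\bm b\|=1.
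\]
We write $\one_{E_l}=(\one_{E_l}-q_l)+(q_l-\widehat q_l)+\widehat q_l$ and treat
the three terms in turn.

\textbf{High degrees.} Let $g_j$ be the Hermite component of $g$ of degree $j$.
Let $\bm X_r=r\bm X+\sqrt{1-r^2}\,\bm X'$, where $\bm X'$ is an independent copy
and $r=e^{-1/L}$. A halfspace meets each centered circle in an arc. By
rotational symmetry, its indicator therefore differs at $\bm X$ and $\bm X_r$
with probability at most $\arccos(r)/\pi$. Using
$\E g(\bm X)g(\bm X_r)=\sum_jr^j\|g_j\|^2$, we get
\[
\sum_{j>L}\|g_j\|^2\le2\sum_j(1-r^j)\|g_j\|^2
=\E\{g(\bm X)-g(\bm X_r)\}^2\le\frac{2\arccos r}{\pi}\le CL^{-1/2}.
\]
Hence $|\E_{\bm X}(\one_{E_l}-q_l)g|\le CL^{-1/4}$.

\textbf{Sampling error.} There are at most $(p+1)^L$ coefficients. Each is
estimated without bias, with variance at most $1/(N_0-L)\le L^{-2}(p+1)^{-L}$.
So $\E\|\widehat q_l-q_l\|^2\le L^{-2}$, and
$\E\max_l\|\widehat q_l-q_l\|\le L^{-1/2}$.

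\textbf{Low degrees.} The function $g$ has mean zero given the projection of
$\bm X$ on $\bm b^\perp$. The Gaussian Poincar\'e inequality in the direction
$\bm b$ gives
\[
|\E_{\bm X}\widehat q_lg|^2\le\|\bm b^\top\nabla\widehat q_l\|^2
\le\bm b^\top\widehat{\bm\Omega}\bm b\le L^{-3}\tr\widehat{\bm\Omega}.
\]
Since each $\widehat q_l$ has degree at most $L$,
$\E\tr\widehat{\bm\Omega}\le L\sum_l\E\|\widehat q_l\|^2\le4L^2$. This term
contributes at most $2L^{-1/2}$, and the first claim follows.

For the second claim, apply Lemma~\ref{lem:approx} with $\epsilon/2$ to obtain
$\eta,\delta,J$. Choose $L$ so that $L^3\ge J$ and
$C\sqrt M\,\delta^{-1}L^{-1/4}\le\epsilon/2$. Then combine
\eqref{eq:mse}--\eqref{eq:inf}, which also hold for $\widehat V_L$.

Finally, the identity
$\partial_i\psi_{\bm\nu}=\sqrt{\nu_i}\,\psi_{\bm\nu-\bm e_i}$ gives
$\widehat{\bm\Omega}$ directly from the estimated coefficients. The filters in
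$\mathcal S(\widehat V_L)$ cut out $n_0^{O(k)}$ subsets of the training sample,
and these can be listed in $n_0^{O(k)}$ operations. For each $k$-tuple of them,
Step 2 of Algorithm~\ref{alg} is a quadratic program in $k$ variables. As
$k=L^3$ is fixed, the total cost is polynomial.
\done

\section{Proof of Corollaries}

\pf{Corollary~\ref{cor:linear}}
In a splitting, $\Var(Y\mid U,F)=\sigma^2+\Var G$. Every decomposition in the
definition of $\rho$ extends to a splitting by adding independent noise. This
gives the formula for $v_\star$, and the formula for $v_0$ is immediate. For the
rest of the proof, fix a decomposition with $\Var G=\rho$.

(a) We have $\Var(W\mid F)=\Var(U\mid F)+\rho\ge\rho$. If $v_\star=v_0$, then
$U$ is a function of $F$, and so $W-\E(W\mid F)=G$. Conversely, if
$W-\E(W\mid F)$ is Gaussian and independent of $F$, it is an admissible $G$ with
variance $\E\Var(W\mid F)$.

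(b) Suppose $\rho>0$. Given $(U,F)$, the variable $W-\psi(F)$ has density at
most $(2\pi\rho)^{-1/2}$. Hence $\alpha\le2\delta/\sqrt{2\pi\rho}$.

(c) Put $\rho_t=t^2/(1+t^2)$. Given $F$ and $T=t$, the index $W$ is
$\N(F/(1+t^2),\rho_t)$. Since $\rho_t\ge\rho_\tau$, an independent
$\N(0,\rho_\tau)$ summand can be split off, so $\rho\ge\rho_\tau$. In the other
direction,
\[
\E(e^{\mathrm i\omega W}\mid F=z)=\sum_t\Pp(T=t\mid F=z)\,
e^{\mathrm i\omega z/(1+t^2)}e^{-\rho_t\omega^2/2}.
\]
All the weights are positive. As $\omega\to\infty$, the modulus is asymptotic to
$\Pp(T=\tau\mid F=z)e^{-\rho_\tau\omega^2/2}$. The decomposition bounds this
modulus by $e^{-\rho\omega^2/2}$ for almost every $z$ and all rational $\omega$.
Hence $\rho\le\rho_\tau$.
\done

\pf{Corollary~\ref{cor:clt}}
Condition on the data used in Steps 1 and 2, and let
$\sigma_n^2=\Var\{Y-\widehat h(\bm X)\}$. This is at least
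$\E\Var(Y\mid\bm X)$, so it is bounded away from zero. Since $|\widehat h|\le k$,
the centered residuals have fourth moment $O(k^4)=o(n)$. Lyapunov's theorem
gives the normal limit for the labeled average, and Chebyshev's inequality gives
$\widehat\sigma^2-\sigma_n^2=o_p(1)$. The bound \eqref{eq:erm} uses no assumption
on the covariates, and it shows that $\E\|\widehat h\|^2=O(1)$. The centered
unlabeled average is therefore $O_p(N^{-1/2})=o_p(n^{-1/2})$. This proves the
first claim.

For the second, the excess of $\|Y-\widehat h\|^2$ over the infimum in
\eqref{eq:erm} is nonnegative and has mean $o(1)$. The infimum is at most
$v_\star+o_p(1)$, by Theorem~\ref{thm:subspace} and Lemma~\ref{lem:approx}.
Finally, $\sigma_n^2\le\|Y-\widehat h\|^2$.
\done

\section{Proof of Lemmas}

Call a subspace of $\R^p$ \emph{$\delta$-flat} if it has the form
$\operatorname{span}\{\bm e_i:i\in I\}\oplus V_\circ$, where every
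$\bm u\in V_\circ$ vanishes on $I$ and satisfies
$\|\bm u\|_\infty\le\delta\|\bm u\|$.

\begin{lemma}\label{lem:flat}
For any $m$ vectors of norm at most one and any $\delta\in(0,1)$, there is a
$\delta$-flat subspace of dimension at most $m(1+\delta^{-4})$ within distance
$\delta$ of each of them.
\end{lemma}

\pf{Lemma~\ref{lem:flat}}
Arrange the vectors as the columns of a matrix. Let $I$ index the rows of norm
greater than $\delta^2$, so that $|I|\le m\delta^{-4}$. Set these rows to zero
and call the result $\bm A$. Let $V_\circ$ be spanned by the left singular
vectors of $\bm A$ with singular values at least $\delta$. Each column of
$\bm A$ is within $\delta$ of $V_\circ$. A unit vector in $V_\circ$ equals
$\bm A\bm a$ for some $\bm a$ with $\|\bm a\|\le1/\delta$. Its entries vanish on
$I$ and are at most $\delta^2/\delta=\delta$ in absolute value.
\done

\begin{lemma}\label{lem:indep}
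For every $\gamma>0$ there is $\delta=\delta(\gamma,D)\in(0,1)$ with the
following property. Let $\bm Z$ be as in Assumption~\ref{ass:design}, let $V$ be
$\delta$-flat, and let $\bm b\perp V$ be a unit vector. Let $O$ be an
intersection of at most three events $\{\bm c_l^\top\bm Z\le s_l\}$, where each
$\bm c_l$ is a unit vector within $\delta$ of $V$. Then
$|\Cov(\one_O,\one\{\bm b^\top\bm Z\le t\})|\le\gamma$ for all $t$.
\end{lemma}

\pf{Lemma~\ref{lem:indep}}
Otherwise there is a sequence of counterexamples with $\delta\to0$. By repeating
a vector if necessary, assume that there are three $\bm c_l$. Along a
subsequence,
$(\bm c_1^\top\bm Z,\bm c_2^\top\bm Z,\bm c_3^\top\bm Z,\bm b^\top\bm Z)$
converges in law. The limit has continuous marginals by (F2), so the joint
distribution functions converge uniformly. We reach a contradiction by showing
that the last coordinate of the limit is independent of the first three.

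Let $\varphi$ be the characteristic function of $\bm Z$, and let $\varphi_i$ be
that of $Z_i$. Fix a linear combination $\bm u$ of the $\bm c_l$ and a multiple
$\bm v$ of $\bm b$, with coefficients that do not vary along the sequence. We
need $\varphi(\bm u+\bm v)-\varphi(\bm u)\varphi(\bm v)\to0$. Projecting $\bm u$
on $V$ changes this difference by $O(\delta)$, so assume $\bm u\in V$. For
bounded scalars $u,v$,
\begin{align*}
\varphi_i(u+v)-\varphi_i(u)\varphi_i(v)
&=\E\big[(e^{\mathrm iuZ_i}-1)(e^{\mathrm ivZ_i}-1)\big]
-\{\varphi_i(u)-1\}\{\varphi_i(v)-1\}\\
&=-uv+O\{|uv|(|u|+|v|)\}.
\end{align*}
It follows that
$\varphi_i(u+v)=\varphi_i(u)\varphi_i(v)e^{-uv}+O\{|uv|(|u|+|v|)\}$. We multiply
over $i$ and telescope. All partial products have modulus at most
$e^{\|\bm u\|\|\bm v\|}$, and $\bm u^\top\bm v=0$. Therefore
\[
|\varphi(\bm u+\bm v)-\varphi(\bm u)\varphi(\bm v)|
=O\Big\{\sum_i|u_iv_i|(|u_i|+|v_i|)\Big\}.
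\]
We have $v_i=0$ for $i\in I$, and $|u_i|\le\delta\|\bm u\|$ for $i\notin I$. The
sum is thus at most
$\delta\|\bm u\|(\|\bm u\|\|\bm v\|+\|\bm v\|^2)$, which tends to zero.
\done

\begin{lemma}\label{lem:reg}
For every $\epsilon\in(0,1]$ there is $k=k(\epsilon,D)$ such that, under
Assumption~\ref{ass:design} and for every $p$ and $f$, some complementary pair
has $\dim V\le k$ and $\Delta_P(V,V')\le2\epsilon$. For Gaussian $\bm X$, one
can take $\dim V\le\epsilon^{-3}$.
\end{lemma}

\pf{Lemma~\ref{lem:reg}}
The statement is invariant under invertible affine maps, so let $\bm X=\bm Z$.
Put $J=\lceil1/\epsilon\rceil$. For $1\le j<J$, let
$z_j=\min\{z:\Pp(f\le z)\ge j/J\}$ and $E_j=\{f\le z_j\}$. Every event
$\{f\le z\}$ differs by probability at most $1/J\le\epsilon$ from some $E_j$ or
from the empty set.

Start with $V_1=\{\bm0\}$. At step $l$, stop if
$\Delta_P(V_l,V_l^\perp)\le2\epsilon$. Otherwise there are an index $j_l$, a
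vector $\bm c_l\in V_l$, a unit vector $\bm b_l\perp V_l$ and thresholds
$s_l,t_l$ such that the function
\[
g_l=\one\{\bm c_l^\top\bm Z\le s_l\}
\big[\one\{\bm b_l^\top\bm Z\le t_l\}-\Pp(\bm b_l^\top\bm Z\le t_l)\big]
\]
satisfies $|\E\one_{E_{j_l}}g_l|>\epsilon$. Either $\bm c_l$ can be scaled to
have norm one, or it is zero and the first factor equals one. We will choose the
subspaces so that $|\E g_lg_{l'}|\le\gamma$ for $l\ne l'$. If one index $j$ is
used at $m\ge1$ steps, then for suitable signs
\begin{equation}\label{eq:bessel}
m^2\epsilon^2<\Big(\E\,\one_{E_j}\sum\pm g_l\Big)^2
\le\E\Big(\sum\pm g_l\Big)^2\le m+m^2\gamma.
\end{equation}

\textbf{Gaussian design.} Let $V_{l+1}=V_l+\operatorname{span}(\bm b_l)$. The
variable $\bm b_l^\top\bm Z$ is independent of the projection of $\bm Z$ on
$V_l$, which determines $\bm c_l^\top\bm Z$ and all earlier $g_{l'}$. So
$\gamma=0$, and \eqref{eq:bessel} gives $m<\epsilon^{-2}$. The construction
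stops after at most $(J-1)\epsilon^{-2}\le\epsilon^{-3}$ steps, each of which
adds one dimension.

\textbf{General design.} Take $\delta=\delta(\epsilon^2/4,D)$ from
Lemma~\ref{lem:indep}. Let $V_{l+1}$ be the $\delta$-flat subspace that
Lemma~\ref{lem:flat} gives for $\bm c_1,\bm b_1,\dots,\bm c_l,\bm b_l$. For
$l'<l$, the product $g_{l'}\one\{\bm c_l^\top\bm Z\le s_l\}$ has the form
$\one_O-a\one_{O'}$ with $a\in[0,1]$, where $O$ and $O'$ are as in
Lemma~\ref{lem:indep} for $V=V_l$. So we can take $\gamma=\epsilon^2/2$, and
\eqref{eq:bessel} gives $m<2\epsilon^{-2}$. There are at most $2\epsilon^{-3}$
steps, and the final dimension is at most $4\epsilon^{-3}(1+\delta^{-4})$.
\done

\begin{lemma}\label{lem:limit}
Let $\bm X_m$ satisfy Assumption~\ref{ass:design}, let $W_m$ be an affine
function of $\bm X_m$, and let $F_m=f_m(\bm X_m)$. Suppose that $(W_m,F_m)$
converges in law to $(W,F)$, with $W\sim\N(\bm0,\bm I_q)$, and that
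$\Delta_{P_m}(V_m,V_m')\to0$. Write $W_m=U_m+G_m$, where the coordinates of
$U_m$ have coefficient vectors in $V_m$, and those of $G_m$ are centered and
have coefficient vectors in $V_m'$. Then $(U_m,G_m,F_m)$ is tight. In every
subsequential limit $(U,G,F)$, the vector $G$ is centered Gaussian and
independent of $(U,F)$, and $\Cov(G_m)\to\Cov(G)$ along the subsequence.
\end{lemma}

\pf{Lemma~\ref{lem:limit}}
Take any nonzero $\bm c_m\in V_m$ and $\bm b_m\in V_m'$, and standardize
$\bm c_m^\top\bm X_m$ and $\bm b_m^\top\bm X_m$. Every subsequential limit of
this pair has independent coordinates, because $\Delta_{P_m}\to0$. The fourth
moments are bounded by (F2), so the correlation tends to zero. For large $m$,
each coordinate therefore satisfies
$\Var U_{m,l}+\Var G_{m,l}\le2\Var W_{m,l}$.

The variances $\Var W_{m,l}$ are bounded. Otherwise the densities of $W_{m,l}$
would tend to zero uniformly along a subsequence, by (F2), contradicting
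tightness. The means are then bounded as well. By (F2), $U_m$ and $G_m$ are
bounded in $L^4$. This gives tightness and the convergence of first and second
moments.

For $\bm a,\bm a'\in\R^q$, the event $\{\bm a^\top U_m\le s,F_m\le z\}$ belongs
to $\mathcal S(V_m)$, and $\{\bm a'^\top G_m\le t\}$ belongs to
$\mathcal H(V_m')$. Passing to the limit at continuity points shows that
$\bm a'^\top G$ is independent of $(\bm a^\top U,F)$. The joint characteristic
function thus factorizes, so $G$ is independent of $(U,F)$. Since $U+G$ is
Gaussian, (F3) shows that every $\bm a'^\top G$ is Gaussian.
\done

\begin{lemma}\label{lem:approx}
For every profile $\Pi$ and every $\epsilon>0$, there are $\eta,\delta>0$ and an
integer $J$ with the following property. For every $p$, every
$(P,f)\in\mathcal M_p(\Pi,\eta)$ and every complementary pair with
$\Delta_P(V,V')\le\delta$,
\[
\inf_{h\in\mathcal C_J(V)}\|Y-h(\bm X)\|^2\le v_\star(\Pi)+\epsilon.
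\]
\end{lemma}

\pf{Lemma~\ref{lem:approx}}
Otherwise, for each $m$ there is a counterexample with $\eta=\delta=1/m$ and
$J=m$. Let $W_m=w_m(\bm X_m)$ and use the notation of Lemma~\ref{lem:limit}.
Along a subsequence, $(U_m,G_m,F_m,Y_m)$ converges in law to some $(U,G,F,Y)$.

We first check that the limit is a splitting. Lemma~\ref{lem:limit} gives
condition (ii) of Definition~\ref{def:profile}. The law of $(W_m,F_m,Y_m)$ is
within $2/m$ of $\Pi$, so $(U+G,F,Y)\sim\Pi$. Let $\phi$ and $\psi$ be continuous
functions bounded by one, and write $K\psi(w,z)=\int\psi(y)K(dy\mid w,z)$. Since
$(U_m,G_m,F_m)$ is a function of $\bm X_m$, Definition~\ref{def:model}(b) gives
\[
\big|\E\,\phi(U_m,G_m,F_m)\{\psi(Y_m)-K\psi(W_m,F_m)\}\big|\le2/m.
\]
Given $\gamma>0$, choose a continuous function $\chi$, bounded by one, with
$\E_\Pi|K\psi-\chi|\le\gamma$. Definition~\ref{def:model}(a) gives
$\E|K\psi-\chi|(W_m,F_m)\le\gamma+2/m$. Replace $K\psi$ by $\chi$, pass to the
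limit, and change back. This yields
\[
\big|\E\,\phi(U,G,F)\{\psi(Y)-K\psi(U+G,F)\}\big|\le2\gamma.
\]
Since $\gamma$ is arbitrary, condition (i) holds. Hence
$\E\Var(Y\mid U,F)\le v_\star$.

Next consider the indicators $\one\{\bm a^\top U\le s,F\le z\}$, where $s$ and
$z$ are continuity points of the laws of $\bm a^\top U$ and $F$. They span a
dense subspace of $L^2(U,F)$. Indeed, a function orthogonal to all of them is the
density of a signed measure whose image under $(u,z)\mapsto(\bm a^\top u,z)$ is
zero for every $\bm a$. The Fourier transform of that measure vanishes, so the
function is zero. Some finite linear combination $h$ of these indicators
therefore satisfies $\E\{Y-h(U,F)\}^2\le v_\star+\epsilon/2$.

The function $h$ is bounded and almost surely continuous at $(U,F)$, and the
variables $Y_m^2$ are uniformly integrable. Thus
$\E\{Y_m-h(U_m,F_m)\}^2\to\E\{Y-h(U,F)\}^2$. For large $m$, the function
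$h(U_m,F_m)$ of $\bm X_m$ belongs to $\mathcal C_m(V_m)$. This contradicts the
choice of the counterexamples.
\done

\end{document}
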